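# The large deviation inequality for sieve estimators, proved by deleting points

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the large deviation inequality of Kallianpur & Selukar for sieve estimators of a Hilbert space valued parameter. The hypotheses are theirs: a separable loglikelihood field, a moment bound on its increments and an exponential moment bound at each point. The expected maximum over a finite set is estimated by deleting the points one at a time. No net, chaining argument or continuity theorem is used.

The constant left unspecified in the original statement is made explicit. It depends only on the order $\eta$ of the exponential moment and on a lower bound for the rate function $g$ at the deviation level. Two examples show that neither dependence can be removed.

Key words: sieve estimation, large deviations, maximal inequality.

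AMS subject classification: Primary 62G05; Secondary 60E15, 60G60.

## I. Introduction

Grenander's (1981) method of sieves estimates an infinite dimensional parameter by maximizing the likelihood over a growing sequence of small sets. Geman & Hwang (1982) gave general conditions for consistency with i.i.d. data. Kallianpur & Selukar (1989), cited below as KS, obtained rates of convergence for Hilbert space valued parameters without assuming independence. All their rates come from one large deviation inequality, their Theorem 2.1, which adapts Theorem I.5.1 of Ibragimov & Hasminski (1981) to sieves of growing dimension.

The proof in KS divides the sieve into shells and each shell into small cells. One point of each cell is handled by a union bound, the oscillation within cells by a quantitative Kolmogorov continuity theorem, and the cell size is then optimized. Most of the work lies in the continuity theorem, whose constant must be tracked as the dimension grows. KS omit that derivation because of its length and refer to Selukar (1989).

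Related inequalities were proved by Sieders & Dzhaparidze (1987) for M-estimators, by Golubev & Spokoiny (2009) under exponential moment conditions, and by Yoshida (2021) for locally asymptotically quadratic fields. Under the hypotheses of KS, the shortest earlier route known to us replaces the continuity theorem by the chaining bound for moments (Pisier (1983); see Kühn & Schilling (2023, Section 3)).

Here the cells, the union bound, the continuity theorem and the optimization are all replaced by one pigeonhole argument, which we outline next. Section II contains the inequality, a comparison with earlier work and the complete proof. Section III contains the two examples and is not needed for the proof.

Let $Y$ be a random function on a set of $j$ points in a $k$-dimensional ball of radius $R$. Let $\pi_u$ be the probability that $u$ is the only maximizer of $Y$, and let $\rho_u$ be the distance from $u$ to its nearest neighbour. Disjointness of events and disjointness of balls give

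$$\sum_u \pi_u\le 1,\qquad \sum_u\Big(\frac{\rho_u}{4R}\Big)^k\le 1 .$$

So some point is both unlikely to be the maximizer and close to another point. By Hölder's inequality, deleting it lowers $E\max Y$ by an amount that is summable in $j$. We delete points until none is left.

The ingredients have precedents. Successive deletion of a point chosen by pigeonhole is the device of Young (1936) for Riemann–Stieltjes sums. The use of the law of the maximizer to study suprema goes back to Fernique; see Bednorz (2012). Bounds on sums of nearest neighbour distances are standard; see Liitiäinen, Lendasse & Corona (2008). The division into shells is that of Ibragimov & Hasminski. We have not seen the deletion argument used to prove a maximal inequality of this kind.

## II. The inequality

For each $n\ge1$ let $\{P^n_\theta,\ \theta\in\Theta\}$ be a dominated family of probability measures with loglikelihood $l_n$, where $\Theta$ is a subset of a real separable Hilbert space.

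**Definition 1 (sieve)** A sieve is an increasing sequence of compact convex sets $S_k\subset\Theta$ with dense union, such that $S_k$ lies in a $k$-dimensional subspace $V_k$ and each $l_n$ attains its maximum on each $S_k$.

**Definition 2 (sieve estimator)** A sieve estimator $\hat\theta^n_k$ is an estimator that maximizes $l_n$ over $S_k$.

Let $\theta$ be the true parameter, $\theta_k$ its projection on $S_k$, and $\Phi^n_k$ an invertible linear map of $V_k$. In this section $n$ and $k$ are fixed. We write $P$ and $E$ for probability and expectation under $P^n_\theta$, and put

$$U=(\Phi^n_k)^{-1}(S_k-\theta_k),\qquad \hat u=(\Phi^n_k)^{-1}(\hat\theta^n_k-\theta_k),$$

$$Z(u)=l_n(\theta_k+\Phi^n_ku)-l_n(\theta_k),\qquad u\in U .$$

Thus $0\in U$, $Z(0)=0$ and $Z(\hat u)\ge0$.

**Remark 2.1:** We take $Z$ to be real valued and separable. So there is a countable set $T\subset U$ such that, almost surely, $\sup_OZ=\sup_{O\cap T}Z$ for all relatively open $O\subset U$. This is automatic for a continuous loglikelihood. KS also need separability, since it is a hypothesis of the continuity theorem that they apply to $Z$.

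Let $\mathbf G$ be the class of functions $g:[0,\infty)\to\mathbb R$ that are positive and strictly increasing on some half-line $[x_0,\infty)$ and satisfy $\int_0^\infty y^Ne^{-g(y)}dy<\infty$ for all $N>0$. All quantities in the next theorem may depend on $n$ and $k$.

**Theorem 2.1** *Let $Z$ be separable and satisfy the following two conditions.*

*C1) There are $m\ge\alpha>k$, $B>0$ and $p\ge0$ such that, for all $R>0$ and all $u,v\in U$ of norm at most $R$,*

$$E|Z(u)-Z(v)|^m\le B(1+R^p)\|u-v\|^\alpha .$$

*C2) There are $\eta>0$ and $g\in\mathbf G$ such that, for all $u\in U$,*

$$E\exp(\eta Z(u))\le\exp(-g(\|u\|)).$$

*For $h\ge x_0$ put*

$$b=\frac{\alpha-k}{\alpha-k+mk},\qquad c=\min\{1,g(h)\}.$$

*Then*

$$P\{\|\hat u\|\ge h\}\le\frac{16\,\eta B^{1/m}}{b\,c}\sum_{r=0}^\infty(1+h+r)^{\frac{\alpha+p}{m}}\,e^{-b\,g(h+r)} .\tag{2.1}$$

The inequality in the form given by KS follows by enlarging the right side.

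**Corollary 2.1** *Under the same assumptions, for every $h\ge x_0$,*

$$P\{\|\hat u\|\ge h\}\le C\,B^{1/m}D\sum_{r=0}^\infty(1+h+r)^{\frac{2\alpha+p}{m}}\,g(h+r)\,e^{-b\,g(h+r)},\tag{2.2}$$

*where $C=\eta/c^2$ and*

$$D=24^{2k+4}\left(\frac1{1-2^{-(\alpha-k)/m}}+\frac1{2^{(m-\alpha)/m}-1}\right),$$

*the second fraction being omitted when $m=\alpha$. In particular, $C=\eta$ whenever $g(h)\ge1$.*

**Comparison of results:** KS state (2.2) with an unspecified $C$ independent of $n$ and $k$. They treat $\eta$ as fixed, since their proof absorbs a factor $e^{\eta/2}$ into the constant. Because $g$ tends to infinity, $x_0$ can always be chosen with $g(x_0)\ge1$, and Corollary 2.1 is then their theorem with $C=\eta$.

The corollary also covers smaller $x_0$, with a constant that is uniform as long as $\eta$ stays bounded and $g(h)$ stays away from zero. If either proviso is dropped, the statement with a uniform $C$ is false (Section III). The consistency results of KS use the inequality only when $g(h)\to\infty$, and their two applications have $\eta=1/4$ and $\eta=1/2$.

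For $g(h)\ge1$, (2.1) improves on (2.2) in three ways: the factor $g(h+r)$ disappears, the power of $1+h+r$ is lower, and $24^{2k+4}$ is replaced by at most $16(k+1)$.

Lemma 2.1 below is a maximal inequality of Kolmogorov type, and bounds of its form can also be obtained by chaining. That route needs a net at every dyadic scale, links between consecutive nets, a bound on the largest link at each scale and a choice of the starting scale. The proof below keeps only the volume comparison that would be used to count the nets.

**Proofs:** One lemma is needed.

**Lemma 2.1** *Let $m\ge\alpha>k$, let $b$ be as above and let $0<q\le1$. Let $F$ be a nonempty countable subset of the ball $\{\|u\|\le R\}$ of $V_k$. Suppose that the random variables $Y(u)\ge0$, $u\in F$, satisfy*

$$EY(u)\le q,\qquad E|Y(u)-Y(v)|^m\le\Big(\frac{\|u-v\|}{4R}\Big)^\alpha\qquad(u,v\in F).$$

*Then $E\sup_FY\le 2q^b/b$.*

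**Proof** For finite $A\subset F$ let $M(A)=\max_AY$, with $M(\emptyset)=0$. For $u\in A$ let $\Delta_u=M(A)-M(A\setminus\{u\})$. We claim that if $A$ has $j\ge1$ points, then some $u\in A$ satisfies

$$E\Delta_u\le\min\{q,(2/j)^\lambda\},\qquad\text{where }\ \lambda=1-\frac1m+\frac{\alpha}{mk}=\frac1{1-b}.\tag{2.3}$$

Since $0\le\Delta_u\le Y(u)$, every $u$ has $E\Delta_u\le q$. As $q\le1$, this settles the case $j=1$.

Let $j\ge2$. For $u\in A$ let $u'$ be a nearest point of $A\setminus\{u\}$, and put $\rho_u=\|u-u'\|\le2R$. The open balls with centres $u$ and radii $\rho_u/2$ are disjoint and lie in the ball of radius $2R$ about $0$. Comparing volumes gives $\sum_u(\rho_u/4R)^k\le1$. The events $\{\Delta_u>0\}$ are also disjoint, because $\Delta_u>0$ means that $u$ is the only maximizer of $Y$ on $A$. Hence some $u\in A$ satisfies

$$P\{\Delta_u>0\}+(\rho_u/4R)^k\le 2/j .$$

We have $\Delta_u\le|Y(u)-Y(u')|\,1_{\{\Delta_u>0\}}$, so for this $u$ Hölder's inequality gives

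$$E\Delta_u\le P\{\Delta_u>0\}^{1-\frac1m}\,(\rho_u/4R)^{\frac\alpha m}\le(2/j)^\lambda .$$

This proves (2.3).

The point $u$ is not random. Delete it, and repeat until the set is empty. For $t>0$, at most $2t^{b-1}$ integers $j\ge1$ satisfy $(2/j)^\lambda>t$. Therefore

$$EM(A)\le\sum_{j\ge1}\min\{q,(2/j)^\lambda\}\le\int_0^q2t^{b-1}dt=\frac{2q^b}{b}.$$

Letting $A$ increase to $F$ completes the proof, by monotone convergence. ∎

**Proof of Theorem 2.1:** Fix an integer $r\ge0$ for which the shell $\Gamma_r=\{u\in U:\ h+r\le\|u\|<h+r+1\}$ is nonempty. Put

$$R=1+h+r,\qquad K=8\eta B^{1/m}R^{(\alpha+p)/m}/c .$$

Since $1+R^p\le2R^p$ and $2\cdot4^\alpha\le8^m$, condition C1 gives

$$E|\eta Z(u)-\eta Z(v)|^m\le(cK)^m\Big(\frac{\|u-v\|}{4R}\Big)^\alpha\qquad(u,v\in U,\ \|u\|,\|v\|\le R).\tag{2.4}$$

Take any $u\in\Gamma_r$. By C2, Jensen's inequality and (2.4) with $v=0$,

$$c\le g(\|u\|)\le-\eta EZ(u)\le cK .$$

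Hence $K\ge1$.

Now let $Y=\max\{1+\eta Z,\,0\}$. Then

$$Y(\hat u)\ge1,\qquad Y(u)\le e^{\eta Z(u)},\qquad|Y(u)-Y(v)|\le|\eta Z(u)-\eta Z(v)| .$$

Choose $q$ with $e^{-g(h+r)}<q<1$, and let

$$O=\{u\in U:\ \|u\|<R,\ EY(u)<q\}.$$

This set contains $\Gamma_r$ by C2. It is relatively open because $EY(u)$ is continuous in $u$ by C1. Separability therefore gives $\sup_OY=\sup_{O\cap T}Y$ almost surely. By (2.4) and $c\le1\le K$, Lemma 2.1 applies to $Y/K$ on $O\cap T$, and so

$$P\{\hat u\in\Gamma_r\}\le E\sup_{O\cap T}Y\le\frac{2Kq^b}{b}.$$

Let $q$ decrease to $e^{-g(h+r)}$ and sum over $r$. This is (2.1). ∎

**Proof of Corollary 2.1:** Since $\alpha-k\le m$, and $1-2^{-x}\le x$ for $x>0$,

$$\frac{16}{b}\le16(k+1)\frac{m}{\alpha-k}\le\frac{16(k+1)}{1-2^{-(\alpha-k)/m}}\le D .$$

Use this in (2.1), multiply the $r$-th term by $g(h+r)/c\ge1$, and raise the exponent $(\alpha+p)/m$ to $(2\alpha+p)/m$. ∎

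## III. Dependence of the constant on $g(h)$ and $\eta$:

The following result shows that both provisos on $C$ are needed.

**Theorem 3.1** *In each of the following cases there is a sequence of models, with continuous loglikelihoods satisfying C1 and C2, and there are levels $h=h_n\ge x_0$, for which (2.2) holds with no constant $C$ independent of $n$:*

*i) $\eta=1/2$ and $g(h)\to0$;*

*ii) $g(h)=1$ and $\eta\to\infty$.*

**Proof:** Let $\Theta=\{t\in\ell^2:\|t\|\le1,\ t_1\ge0\}$, and let $S_k$ be its intersection with the span of the first $k$ coordinate vectors. Take $k=1$, $\Phi^n_1=n^{-1/4}$ and $m=\alpha=p=2$. Then $b=1/3$, $D$ is a numerical constant, and the power of $1+h+r$ in (2.2) is $3$. In both examples the true parameter projects to $0$ on $S_1$, so $U=[0,n^{1/4}]$. We take $x_0=h$ and write $\xi$ for a standard normal variable.

i) Let the observation have law $N(\sqrt n\,t_1,1)$ under the parameter $t$, and let $\theta=0$. Then

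$$Z(u)=n^{1/4}u\,\xi-\sqrt n\,u^2/2 .$$

Condition C1 holds with $B=n$, and C2 holds with $\eta=1/2$ and $g(x)=\sqrt n\,x^2/8$. For $h=1/n$,

$$P\{\hat u\ge h\}=P\{\xi\ge n^{-3/4}\}\to1/2 .$$

For fixed $C$, the term $r=0$ contributes $O(1/n)$ to the right side of (2.2), and the other terms together contribute $O(ne^{-\sqrt n/24})$. So the right side tends to $0$.

ii) Let the observation $X$ have law $N(t_1/n-2t_2,\,1)$ under $t$, and let $\theta=(0,1,0,\dots)$. Then $X=\xi-2$ and, with $s=n^{-1/4}u\in[0,1]$,

$$Z(u)=\frac{sX}{n}-\frac{s^2}{2n^2}.$$

Condition C1 holds with $B^{1/2}=O(n^{-5/4})$. Also $Ee^{nZ(u)}\le e^{s^2/2-2s}\le e^{-s}$. With $h=n^{1/4}$, condition C2 therefore holds for $\eta=n$ and

$$g(x)=x/h+\max\{x-h,0\}.$$

Here $g(h)=1$ and $1+r\le g(h+r)\le1+2r$. For fixed $C$, the right side of (2.2) is thus $O(n^{-5/4}h^3)=O(n^{-1/2})$. On the other hand,

$$P\{\hat u\ge h\}=P\{X\ge1/n\}\to P\{\xi>2\}>0 .\qquad ∎$$
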